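\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{One Permutation Hashing as a Universal Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One permutation hashing summarizes a set by its first element in each of $k$ bins. Li, Owen and Zhang showed that it can replace $k$ independent minwise hashes for estimating resemblance. We ask which other algorithms it can replace, on sparse binary data, for tasks that do not depend on the names of the features.\\

\noindent Consider $m$ sets, each of which holds at least a $1/\kappa$ fraction of their union exclusively. We prove that \textbf{every} sketch or interactive protocol using $s$ bits can be simulated, within any fixed error, from the set sizes and one permutation hashing with $O(m^6\kappa^2(s+\log m)^2)$ bins. The quadratic dependence on $s$ is optimal. The dependence on $m$ is polynomial, although the Venn diagram of the sets has $2^m-1$ cells. Lower bounds for sampling therefore become lower bounds for multiparty communication.\\

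\noindent Two further results need no assumption on the overlaps. Every one-pass streaming algorithm that tolerates repeated items can be replaced by one permutation hashing with $\mathrm{poly}(m,s)$ bins. After a random renaming of the features, every $s$-bit mergeable sketch of a set can be recovered exactly, with high probability, from the size of the set and its first $O(s\log s)$ elements under one permutation.
\end{abstract}

\section{Introduction}

Minwise hashing~\cite{BCFM} competes with random projections, feature hashing and many other sketches for binary data. The usual comparison fixes one statistic and computes the variances of a few estimators~\cite{LSMK,LOZ}. This leaves open whether some other sketch is far better for some other statistic. In this paper, we compare one permutation hashing~\cite{LOZ} with all sketches at once.

\subsection{Binary Data and Label-Invariant Problems}

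A dataset consists of $m$ \emph{rows} $S_1,\dots,S_m\subseteq\Omega=\{0,\dots,D-1\}$. Write $f_i=|S_i|$ and $f=|S_1\cup\dots\cup S_m|$. The \emph{type} of a feature $x$ is the set $\{i:x\in S_i\}$. A feature of type $\{i\}$ is \emph{private} to row $i$.

A problem specifies the acceptable answers for each dataset. It is \emph{label-invariant} if these answers depend only on how many features have each type. Approximation and promise problems are allowed. Examples include estimating resemblances, multi-way intersections, the coverage of the best ten rows, and the singular values of the data matrix. We consider sparse data, meaning $f^2\ll D$, as with shingled documents and $D=2^{64}$.

\subsection{One Permutation Hashing}

Let $k$ divide $D$. Cut $\Omega$ into $k$ equal intervals, called bins, and draw one uniformly random permutation $\pi$ of $\Omega$. The \emph{hashed data} record the first element of $\pi(S_i)$ in each bin, or ``$*$'' if there is none~\cite{LOZ}.

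The hashed data reveal the type of the first feature of the union in each bin. For example, suppose that three rows have the following within-bin positions:
\[
[2,\ 0,\ *,\ 1],\qquad [2,\ 3,\ *,\ 1],\qquad [3,\ *,\ *,\ 1].
\]
Then the sampled types are $\{1,2\}$, $\{1\}$ and $\{1,2,3\}$.

\subsection{The Cost of Estimating the Whole Venn Diagram}

A label-invariant problem depends on $2^m-1$ counts. Approximating all of them in $\ell_1$ can take exponentially many samples. A sample of size $\mathrm{poly}(m)$ may miss almost every type that occurs, whereas a competing algorithm reads every feature. One might therefore expect a well-designed sketch to beat sampling exponentially.

\subsection{Our Proposal: Simulation from the Hashed Data}

Given a competing algorithm, our decoder builds a synthetic dataset. It repeats the sampled types until the dataset has about the right size, gives all features fresh random names, and fills each row to its correct size with private features. It then runs the competing algorithm.

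The two Venn diagrams may have almost no cells in common, apart from the private ones. We show that an algorithm with little communication nevertheless has nearly the same output distribution on both. The reason is a second-order bound: one shared feature has an effect of order $1/f$, and the interaction between two of them has order $1/f^2$.

\subsection{Summary of the Results}

\begin{itemize}
\item Theorem~\ref{thm_protocol} simulates any $s$-bit protocol, provided that every row has many private features. For fixed $m$ and $\kappa$, it needs $O(s^2)$ bins, and Lemma~\ref{lem_lower} shows that $\Omega(s^2)$ are necessary.
\item Theorem~\ref{thm_stream} replaces any one-pass streaming algorithm that tolerates repeated items. It needs neither private features nor the row sizes.
\item Theorem~\ref{thm_merge} recovers any mergeable sketch, one row at a time.
\end{itemize}

These are statements about the information in the hashed data. The decoders need not be fast, and the permutation is fully random. Only the exponent of $s$ in Theorem~\ref{thm_protocol} is claimed to be optimal.

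\subsection{Related Work}

Splitting one hash function into bins goes back to Flajolet and Martin~\cite{FM}. Work after~\cite{LOZ} removed empty bins and proved concentration for the resemblance estimator~\cite{SL,DKT}. The aim of using one sample for many statistics was put forward by Li, Church and Hastie~\cite{LCH}.

Earlier optimality results restrict the statistic, the sketch, or the number of sets. Pagh, St\"ockel and Woodruff~\cite{PSW} proved nearly matching bounds for the size of a multi-way intersection. Broder and Mitzenmacher~\cite{BMi} showed that minwise independent families are complete among schemes that estimate resemblance by testing samples for equality. Closest to Theorem~\ref{thm_protocol}, Ghazi, Kamath and Sudan~\cite{GKS} characterized the communication complexity of permutation-invariant functions of \emph{two} sets, up to polynomial factors and logarithmic terms. Guan, Huang, Yao and Ye~\cite{GHYY} sharpened this. Their results also cover dense data, but they rely on the fact that two sets are described by three numbers. We know of no earlier general simulation whose cost is polynomial in the number of sets.

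Theorem~\ref{thm_stream} is a counterpart of the theorem of Li, Nguyen and Woodruff~\cite{LNW} that turnstile algorithms can be replaced by linear sketches. Feldman et al.~\cite{MUD} converted streaming algorithms for total order-invariant functions into distributed ones, and showed that this can fail for promise problems.

Several of our tools are borrowed. The decoder is a bootstrap~\cite{Efron}. Replacing an input by one with few distinct values is the idea behind Zhandry's small-range distributions~\cite{Zhandry}, which Chailloux~\cite{Chailloux} applied to symmetric query problems. Hypercontractive bounds on messages are standard in two-party communication~\cite{GKKRW,GSTW}. Our first-order bound extends the small-advantage bound for disjointness~\cite{BMo,GW}. Theorem~\ref{thm_merge} uses the sampling lemma of~\cite{Clarkson,GaW} and a counting argument that also appears in~\cite{JWY}.

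\section{Protocols, Streaming Algorithms, and Mergeable Sketches}

In an \textbf{$s$-bit protocol}, player $i$ holds $S_i$, and the players share a random string. They take turns writing at most $s\ge1$ bits in total on a public board. The output is determined by the transcript and the random string. Sketching is the special case in which each player writes once without reading the board; then $s$ is the total length of the $m$ sketches.

For a protocol $\Pi$, let $\Pi(S)$ be the distribution of its output when the features of the dataset $S$ are first renamed by a uniformly random permutation. If $\Pi$ solves a label-invariant problem with some probability on every input, then so does a sample from $\Pi(S)$.

An \textbf{$s$-bit streaming algorithm} has $s$ bits of memory and free access to a random string. It makes one pass over the pairs $(i,x)$ with $x\in S_i$. The pairs arrive in any order, and \emph{each may be repeated}.

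An \textbf{$s$-bit mergeable sketch} is a map $\Phi$ from subsets of $\Omega$ to $\{0,1\}^s$ such that $\Phi(A)$ and $\Phi(B)$ determine $\Phi(A\cup B)$. Bloom filters and $k$-permutation minwise hashing are examples, once their hash functions are fixed.

We write $\|\cdot\|$ for the $\ell_1$ norm, and $X\lesssim Y$ for $X\le CY$ with an absolute constant $C$.

\section{Theoretical Analysis of Arbitrary Protocols}\label{sec_protocol}

Fix the shared random string; our bounds hold for each of its values. For the analysis, we smooth the protocol: each player, independently with probability $2^{-s}$, writes fair coin flips in place of all its bits. This changes the distribution of the transcript by $O(m2^{-s})$ on every input. A transcript $\tau$ now has probability
\begin{align}\label{eqn_product}
\prod_{i=1}^m F_i^\tau(\text{input of player }i),\qquad\text{where } 4^{-s}\le F_i^\tau\le 1 .
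\end{align}

Give player $i$ a fixed number $n_i$ of \emph{slots}. Its input is the multiset of labels in these slots; a protocol defined on sets ignores multiplicities. A \emph{pattern} $\lambda$ is a multiset of types, written additively. Each type $a$ in $\lambda$ with $|a|\ge2$ occupies one slot of every player in $a$, and these slots receive one common label. Smaller types occupy no slots. The remaining slots are \emph{free}, and each receives its own label. All labels are drawn independently and uniformly from $\Omega$.

Let $P(\lambda)$ be the resulting distribution of the transcript. If $\lambda$ needs more slots than are available, we call it infeasible and let $P(\lambda)$ be an arbitrary distribution.

\subsection{The Effect of One or Two Shared Features}

We first consider a single player. Let $\phi(t)=\min\{t^2,|t|\}$. Expectations over $x$ and $y$ are uniform on $\Omega$.

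\begin{lemma}\label{lem_level}
Let $F:\Omega^r\to[4^{-s},1]$ be symmetric. Write the one-coordinate marginal of the density $F/EF$ as $1+u(x)$. If $r\geq 2$, write its two-coordinate marginal as $1+u(x)+u(y)+v(x,y)$. Then
\begin{align}
E\,\phi(u(x))\lesssim \frac sr,\qquad
E\big[\phi(v(x,y))\,1\{u(x)\le1,\ u(y)\le1\}\big]\lesssim\frac{s^2}{r^2}.
\end{align}
\textbf{Proof:} See Appendix~\ref{app_level}. $\Box$
\end{lemma}

Multiplying $m$ such densities can produce exponentially large values. The next lemma, our main technical step, avoids this loss.

\begin{lemma}\label{lem_diff}
Let $\lambda$ be feasible, let every player in $a\cup a'$ have at least $r\ge1$ free slots, and put $\eta=m^2s/r$. Let $P_x$ be the distribution of the transcript when one free slot of each player in $a$ is given the label $x$. Then
\begin{align}
\|P(\lambda+a)-P(\lambda)\|&\lesssim\eta,\label{eqn_first}\\
E_x\sum_\tau\Big(\sqrt{P_x(\tau)}-\sqrt{P(\lambda)(\tau)}\Big)^2&\lesssim\eta,\label{eqn_hell}\\
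\|P(\lambda+a+a')-P(\lambda+a)-P(\lambda+a')+P(\lambda)\|&\lesssim\eta^2.\label{eqn_second}
\end{align}
These bounds use only (\ref{eqn_product}), and they also hold when the labels of the types in $\lambda$ are fixed.

\noindent\textbf{Proof:} See Appendix~\ref{app_diff}. $\Box$
\end{lemma}

\subsection{The Effect of Resampling}

When types are resampled, the first-order effects cancel in expectation, and (\ref{eqn_second}) controls what remains.

\begin{lemma}\label{lem_resample}
Let $\lambda=\lambda_0+a_1+\dots+a_N$ be feasible. Assume that every player in $\bigcup_t a_t$ has at least $r\ge1$ free slots in $\lambda$, and put $\eta=m^2s/r$. Draw $c_1,\dots,c_K$ without replacement from $a_1,\dots,a_N$, where $1\le K\le N$. Let $\hat N\ge0$ be an integer, which may depend on the sample. Let $\hat\lambda$ be $\lambda_0$ plus the first $\hat N$ terms of the periodic sequence $c_1,\dots,c_K,c_1,\dots$. Then
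\begin{align}
\|E\,P(\hat\lambda)-P(\lambda)\|\lesssim\eta\rho,\qquad\text{where }\ 
\rho=\sqrt\psi+E|\hat N-N|,\quad \psi=N^2\Big(\frac1K-\frac1N\Big).
\end{align}
Moreover, with no assumption on free slots, the expected absolute change in each player's number of occupied slots is at most $\rho$.

\noindent\textbf{Proof:} See Appendix~\ref{app_resample}. $\Box$
\end{lemma}

One permutation hashing supplies exactly this kind of sample.

\begin{lemma}\label{lem_bins}
Let $K$ be the number of bins in which some row is nonempty. Given $K$, the first features of these bins are a uniform sample without replacement from the union of the rows. Moreover,
\begin{align}\label{eqn_bins}
E\Big(\frac1K\Big)-\frac1f\le\frac{f-1}{fk}.
\end{align}
\textbf{Proof:} See Appendix~\ref{app_bins}. $\Box$
\end{lemma}

The variance of the resemblance estimator in~\cite[Lemma 6]{LOZ} is proportional to the left side of (\ref{eqn_bins}). The same quantity thus governs the simulation of every protocol.

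\subsection{The Decoder and Its Error}

The decoder reads the sampled types $c_1,\dots,c_K$ and computes their average size $\bar c$. It takes $n_i=f_i$ and $\lambda_0=0$, and lets $\hat N$ be the integer nearest to $(f_1+\dots+f_m)/\bar c$. It draws labels for $\hat\lambda$ and runs the protocol. If $\hat\lambda$ is infeasible, it runs the protocol on empty rows.

\begin{theorem}\label{thm_protocol}
Let $\Pi$ be any $s$-bit protocol. Assume that each row of $S$ has at least $f/\kappa\ge1$ private features. The output distribution $\hat\Pi(S)$ of the decoder satisfies
\begin{align}
\|\hat\Pi(S)-\Pi(S)\|\lesssim\frac{m^3\kappa s}{\sqrt k}+\frac{f^2}{D}+m2^{-s}.
\end{align}
\textbf{Proof:} See Appendix~\ref{app_protocol}. $\Box$
\end{theorem}

We are free to increase $s$. Hence, when $D\ge f^2/\epsilon$, error $O(\epsilon)$ is achieved with
\[
k\ \geq\ m^6\kappa^2\big(s+\log_2(m/\epsilon)\big)^2/\epsilon^2 .
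\]

\subsection{The Quadratic Dependence Is Necessary}

Consider two datasets with $m=2$ and $f_1=f_2=3n$. In the first, $|S_1\cap S_2|=2n$, and in the second, $|S_1\cap S_2|=2n+1$. For $n\ge4$, both satisfy the assumption of Theorem~\ref{thm_protocol} with $\kappa=5$.

\begin{lemma}\label{lem_lower}
Assume that $2k$ divides $D$. The distributions of the hashed data for these two datasets are at distance $O\big(\sqrt{k/n^2+1/n}+n^2/D\big)$.

\noindent\textbf{Proof:} See Appendix~\ref{app_lower}. $\Box$
\end{lemma}

Brody et al.~\cite{BCKWY} showed that two players with shared randomness can find the intersection of sets of size $O(n)$ using $s=O(n)$ bits, with error probability $1/100$. For large $n$ and $D/n^2$, any decoder that simulates their protocol within $1/10$ must therefore have $k=\Omega(s^2)$.\\

\noindent\textbf{Remark:} The assumption on private features cannot simply be dropped. Fingerprints of $O(1)$ bits distinguish $S_1=S_2$ from a pair that differs by one swap. A swap changes the hashed data only with probability $O(k/f)$.

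\subsection{An Example: The Entropy of a Venn Diagram}

The decoder uses only the row sizes and the sampled types. Theorem~\ref{thm_protocol} therefore converts lower bounds for sampling into lower bounds for protocols. As an example, consider estimating the entropy of the type of a random feature of the union, to within $m/10$ bits, for large $m$.

Draw $L$ nonempty proper subsets of $\{1,\dots,m\}$ independently and uniformly. Create $n/(2L)$ features for each of these types and for each complement. Then add $n/m$ private features to every row. The row sizes do not depend on $L$, and we may take $\kappa=2m$. For $L=2^{\lfloor m/2\rfloor}$ the entropy is at most $m/4+O(\log m)$. For sufficiently large $L$ it is at least $m/2-O(1)$ with high probability.

Unless two sampled features come from the same draw, the sampled types behave identically in the two cases. Such a coincidence has probability $O(k^22^{-m/2})$. Take $k$ to be a small multiple of $2^{m/4}$, and take $n$ and $D$ large. Theorem~\ref{thm_protocol} shows that every protocol with success probability $2/3$ needs $s=\Omega(2^{m/8}/m^4)$ bits.

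\section{Strategies for Dealing with Rows without Private Features}

For streaming algorithms, we can remove $\kappa$. There are two difficulties: a row may be much smaller than another, and a row may have no private features.

For the first, we present the large rows before the small ones. The algorithm then barely notices their overlap.

\begin{lemma}\label{lem_order}
Suppose that the players speak once each, in a fixed order. Let $a=a^+\cup a^-$, where all of $a^+$ speak before all of $a^-$. Assume that these players have at least $r^+\ge1$ and $r^-\ge1$ free slots, respectively, in a feasible pattern $\lambda$. With $\eta^+=m^2s/r^+$ and $\eta^-=\min\{1,m^2s/r^-\}$,
\begin{align}
\|P(\lambda+a)-P(\lambda+a^-)\|\lesssim\eta^++\sqrt{\eta^+\eta^-}.
\end{align}
\textbf{Proof:} See Appendix~\ref{app_order}. $\Box$
\end{lemma}

For the second, we repeat some items and then replace a few repetitions by fresh labels. The replacement is hard to detect, by the following form of a theorem of Braverman and Moitra~\cite{BMo}. We include a proof for completeness.

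\begin{lemma}\label{lem_disj}
Consider an $s$-bit protocol for two players with inputs $X,Y\subseteq\{1,\dots,\nu\}$. Suppose that its output has distribution $Q_0$ whenever $X\cap Y=\emptyset$, and $Q_1$ whenever $|X\cap Y|=1$. Then $\|Q_1-Q_0\|\lesssim s/\nu$.

\noindent\textbf{Proof:} See Appendix~\ref{app_disj}. $\Box$
\end{lemma}

\begin{theorem}\label{thm_stream}
Suppose that an $s$-bit streaming algorithm solves a label-invariant problem on $m$ rows, with probability at least $1-\gamma$ on every stream. Let $0<\epsilon<1$ and $T=Cms/\epsilon$, where $C$ is a sufficiently large absolute constant. If $k\ge T^{72}$, then a decoder that reads only the hashed data solves the problem with probability at least $1-\gamma-\epsilon$, on every dataset with $f^2\le D/T$.

\noindent\textbf{Proof:} See Appendix~\ref{app_stream}. $\Box$
\end{theorem}

The hashed data can be maintained with one evaluation of $\pi$ per item, and merged by taking bin-wise minima. Thus, on sparse data, every such algorithm can be made mergeable, using $\mathrm{poly}(m,s,1/\epsilon)\log D$ bits. The problem to be solved may even be chosen after the stream has ended, independently of $\pi$.

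\section{Exact Recovery of Mergeable Sketches}

If the competing sketch is mergeable, its value can be recovered from a much smaller sample.

\begin{theorem}\label{thm_merge}
Let $\Phi$ be an $s$-bit mergeable sketch, let $\sigma$ be a uniformly random permutation of $\Omega$, and let $0<\epsilon<1$. There are $k'=O(s\log(2s/\epsilon))$, a uniformly distributed permutation $\pi$ determined by $\Phi$ and $\sigma$, and a randomized decoder with the following property. For every set $S$, given $|S|$ and the first $k'$ elements of $\pi(S)$, the decoder outputs $\Phi(\sigma(S))$ with probability at least $1-\epsilon$.

The same holds with the first $k'$ elements replaced by the hashed data of $S$, for any $k\ge k'^2/\epsilon$ dividing $D$ and a suitable uniformly distributed $\pi$.

\noindent\textbf{Proof:} See Appendix~\ref{app_merge}. $\Box$
\end{theorem}

The permutation does not depend on $S$. By a union bound, $O(s\log(2sm/\epsilon))$ elements per row recover the sketches of all $m$ rows simultaneously.

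\section{Conclusion}

For label-invariant problems on sparse binary data, one permutation hashing is within a polynomial of every streaming algorithm that tolerates repetitions. It is within a polynomial of every communication protocol when each row has many private features. It remains open to find the best dependence on $m$, and to extend the simulation to dense data.

\appendix

\section{Proof of Lemma~\ref{lem_level}}\label{app_level}

For $g:\{\pm1\}^r\to\mathbb R$ and $1\le p\le2$, the hypercontractive inequality~\cite[Chapter 9]{OD} states that
$\sum_I(p-1)^{|I|}\hat g(I)^2\le(E|g|^p)^{2/p}$.
If $4^{-s}\le g\le1$ and $p=1+1/s$, the right side is at most $(Eg)^{2-2/(s+1)}\le16(Eg)^2$. Hence
\begin{align}\label{eqn_level}
\sum_{|I|=d}\frac{\hat g(I)^2}{\hat g(\emptyset)}\le16s^d\,\hat g(\emptyset).
\end{align}
This inequality is unchanged by scaling $g$.

Draw $2r$ independent uniform labels $x_j^+,x_j^-$, and let $g(z)=F(x_1^{z_1},\dots,x_r^{z_r})/EF$. Then $E\hat g(\emptyset)=1$. By (\ref{eqn_level}) and symmetry,
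\[
E\frac{\hat g(\{1\})^2}{\hat g(\emptyset)}\lesssim\frac sr,\qquad
E\frac{\hat g(\{1,2\})^2}{\hat g(\emptyset)}\lesssim\frac{s^2}{r^2}.
\]
Given $x_1^+=x$, the means of $\hat g(\{1\})$ and $\hat g(\emptyset)$ are $u(x)/2$ and $(2+u(x))/2$. Given also $x_2^+=y$, the means of $\hat g(\{1,2\})$ and $\hat g(\emptyset)$ are $v/4$ and $(4+2u(x)+2u(y)+v)/4$. The function $\alpha^2/\beta$ is jointly convex for $\beta>0$, so
\[
E\frac{u^2}{2+u}\lesssim\frac sr,\qquad
E\frac{v^2}{4+2u(x)+2u(y)+v}\lesssim\frac{s^2}{r^2}.
\]
Both claims follow, since $t^2/(8+|t|)\ge\phi(t)/9$.

\section{Proof of Lemma~\ref{lem_diff}}\label{app_diff}

We may assume $\eta<1$, and hence $r\ge2$. By convexity, we may fix all labels except those in $r$ free slots of each player in $a\cup a'$. Write $P(\tau)=\prod_iEF_i^\tau$.

Fix $\tau$ and apply Lemma~\ref{lem_level} to each $F_i^\tau$. Let $u_i$ be its function $u(x)$ if $i\in a$. Let $u_i'$ be its function $u(y)$ if $i\in a'$. Let $v_i$ be its function $v(x,y)$ if $i\in a\cap a'$. Set these functions to zero in all other cases. Define
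\[
U=\prod_i(1+u_i),\qquad V=\prod_i(1+u_i'),\qquad W=\prod_i(1+u_i+u_i'+v_i).
\]
Under $\lambda+a$, $\lambda+a'$ and $\lambda+a+a'$, the probability of $\tau$ is $P(\tau)$ times $EU$, $EV$ and $EW$, respectively. Also define
\[
A=\sum_i|u_i|,\quad B=\sum_i|u_i'|,\quad Z=\sum_i|v_i|,\quad G=\{x:A\le1\},\quad G'=\{y:B\le1\}.
\]
For $t_i\ge0$ we have $\phi(\sum_it_i)\le m\sum_i\phi(t_i)$. This follows from Cauchy--Schwarz if all $t_i\le1$, and from $\sum_i t_i\le m\max_it_i$ otherwise. Thus
\begin{align}\label{eqn_ABZ}
E\phi(A)\lesssim\eta,\qquad E\phi(B)\lesssim\eta,\qquad E[\phi(Z)1_G1_{G'}]\lesssim\eta^2 .
\end{align}

\paragraph{First differences.}
Since $Eu_i=0$, both $\Pr(G^c)$ and $\sum_i|E1_Gu_i|$ are at most $E[A1_{G^c}]\lesssim\eta$. On $G$ we have $U\le e$ and $|U-1-\sum_iu_i|\le A^2$. Therefore
\begin{align}\label{eqn_light}
|E1_GU-1|\lesssim\eta,\qquad\text{and}\qquad E1_HU\ge1-O(\eta)\ \text{ whenever }\Pr(H^c)\lesssim\eta .
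\end{align}
This argument applies to any $m$ functions $t_i\ge-1$ with $Et_i=0$ and $E\phi(t_i)\lesssim s/r$ in place of the $u_i$. We call such functions \emph{admissible}.

Let $h(\tau)=E1_{G^c}U$ and $h'(\tau)=E1_{G'^c}V$. These are nonnegative. Since $\sum_\tau P(\tau)EU=1$, and likewise for $V$, (\ref{eqn_light}) gives
\begin{align}\label{eqn_heavy}
\sum_\tau P(\tau)\big(h(\tau)+h'(\tau)\big)\lesssim\eta .
\end{align}
Now (\ref{eqn_first}) follows from $|EU-1|\le h+O(\eta)$. For (\ref{eqn_hell}), note that $(\sqrt U-1)^2$ is at most $4A^2$ on $G$ and at most $U+1$ elsewhere.

\paragraph{Second differences.}
Put $\Delta(\tau)=E[W-U-V+1]$. We will show that
\begin{align}\label{eqn_onesided}
\Delta(\tau)\ge-O(\eta)\,(\eta+h+h').
\end{align}
This is enough. Because $\sum_\tau P(\tau)\Delta(\tau)=0$, the sum $\sum_\tau P(\tau)|\Delta(\tau)|$ is twice the sum of the negative parts, which is $O(\eta^2)$ by (\ref{eqn_heavy}).

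For fixed $x$, write $1+u_i+u_i'+v_i=(1+u_i)(1+t_{i,x}(y))$. If $i\in a\cap a'$, then $1+t_{i,x}$ is the one-coordinate marginal of $F_i^\tau$ with one argument frozen at $x$. Otherwise $t_{i,x}=u_i'$. By Lemma~\ref{lem_level}, the $t_{i,x}$ are admissible. The same holds with $x$ and $y$ exchanged. We split $\Delta$ into three regions.

\emph{Region 1: $x\notin G$.} By (\ref{eqn_light}), $E_yW\ge(1-O(\eta))U$. The contribution is therefore at least $-O(\eta)h-\Pr(G^c)|EV-1|$, which satisfies (\ref{eqn_onesided}).

\emph{Region 2: $x\in G$, $y\notin G'$.} By (\ref{eqn_light}) with $H=G$, we have $E_x1_GW\ge(1-O(\eta))V$. Also $|E1_G(U-1)|\lesssim\eta$. The contribution is at least $-O(\eta)(h'+\eta)$.

\emph{Region 3: $x\in G$, $y\in G'$.} Expand $W$, giving $u_i$, $u_i'$ and $v_i$ the degrees $(1,0)$, $(0,1)$ and $(1,1)$. Let $U_i$ and $V_i$ be $U$ and $V$ with the $i$-th factor omitted. Then
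\[
W-U-V+1=L_1+L_2-L_0+R,
\]
where $R$ collects the monomials with both degrees at least two, and
\[
L_1=\sum_i\big[u_i(V_i-1)+v_iV_i\big],\quad
L_2=\sum_i\big[u_i'(U_i-1)+v_iU_i\big],\quad
L_0=\sum_{i\ne j}u_iu_j'+\sum_iv_i .
\]
The monomials with $\alpha$, $\beta$, $\gamma$ factors of the three kinds have total absolute value at most $A^\alpha B^\beta Z^\gamma/(\alpha!\beta!\gamma!)$. So if $Z\le1$, then $|R|\lesssim A^2B^2+ABZ+Z^2$. If $Z>1$, then $W\ge0$ and $U,V,|L_j|\lesssim Z$ give $R\ge-O(Z)$. In both cases $R\ge-O(A^2B^2+\phi(Z))$. By (\ref{eqn_ABZ}), $R$ contributes at least $-O(\eta^2)$.

We have $\sum_i|E1_Gu_i|\lesssim\eta$, $\sum_j|E1_{G'}u_j'|\lesssim\eta$ and $|E1_{G'}(V_i-1)|\lesssim\eta$. Hence the terms of $L_1$ and $L_0$ without a factor $v_i$ contribute $O(\eta^2)$.

For the other terms, put $g_i=1_{G'}V_i-1$. Then $|g_i|\le2$ and $Eg_i^2\lesssim\eta$. Every admissible $t$ satisfies
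\[
|E[t\,1_{G'}V_i]|=|E[tg_i]|\le\sqrt{E\phi(t)\,Eg_i^2}+2E\phi(t)\lesssim\eta/m .
\]
As $v_i=(1+u_i)t_{i,x}-u_i'$, we obtain $|E_y[v_i1_{G'}V_i]|\lesssim(2+|u_i|)\eta/m$ for every $x$. Since $E_xv_i=0$, we may integrate over $G^c$ instead of $G$:
\[
\sum_i|E[1_G1_{G'}v_iV_i]|=\sum_i|E[1_{G^c}1_{G'}v_iV_i]|\lesssim\eta\,E[(2+A)1_{G^c}]\lesssim\eta^2 .
\]
The same calculation with $V_i$ replaced by $1$ handles $\sum_iv_i$. The term $L_2$ is symmetric to $L_1$. This proves (\ref{eqn_onesided}).

\section{Proof of Lemma~\ref{lem_resample}}\label{app_resample}

Let $\lambda^*$ be the pattern obtained with $N$ in place of $\hat N$. In it, $c_j$ is repeated $w_j\le\lceil N/K\rceil$ times, and
\[
\sum_jw_j(w_j-1)\le\lceil N/K\rceil(N-K)\le2\psi .
\]
Generate the sample by randomly partitioning $a_1,\dots,a_N$ into groups of sizes $w_1,\dots,w_K$, and choosing $c_j$ uniformly from group $j$. Condition on the partition. Pass from $\lambda$ to $\lambda^*$ by replacing the groups, one at a time, with $w_j$ copies of $c_j$.

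Each player's number of occupied slots is then a martingale. Step $j$ has variance zero if $w_j=1$, and at most $w_j^2/4\le w_j(w_j-1)/2$ otherwise. The total variance is at most $\psi$. This proves the last claim of the lemma.

For the main claim we may assume $\eta\rho\le1/100$. Since $\eta\ge1/r$, every $w_j\ge2$ satisfies $w_j\le2\sqrt\psi\le r/50$. Stop the process if some player's count has moved by more than $r/4$. By Kolmogorov's inequality, this has probability at most $16m\psi/r^2\lesssim\eta^2\psi$.

Consider a step taken before stopping, with a group of size $w\ge2$. Let $\mu$ be the current pattern with this group removed. For any list $e_1,\dots,e_w$ of members of the group,
\[
P\Big(\mu+\sum_te_t\Big)=P(\mu)+\sum_t\big[P(\mu+e_t)-P(\mu)\big]+\text{a sum of }\tbinom w2\text{ second differences}.
\]
The relevant players keep at least $r/2$ free slots, so each second difference is $O(\eta^2)$ by (\ref{eqn_second}). The first-order sum has the same expectation for the original group as for $w$ copies of a uniform member. Thus the step changes $EP$ by $O(\eta^2w(w-1))$. Summing over the steps, and adding the probability of stopping, gives
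\[
\|EP(\lambda^*)-P(\lambda)\|\lesssim\eta^2\psi\le\eta\sqrt\psi .
\]

Finally, suppose that the process did not stop. If $|\hat N-N|\le r/4$, then (\ref{eqn_first}) gives $\|P(\hat\lambda)-P(\lambda^*)\|\lesssim\eta|\hat N-N|$. Otherwise $\eta|\hat N-N|\ge1/4$, and the same bound is trivial. Taking expectations proves the lemma.

\section{Proof of Lemma~\ref{lem_bins}}\label{app_bins}

Condition on the set of positions occupied by the union. This determines $K$ and the first occupied position of each bin. The features are assigned to the positions by a uniform bijection, which proves the first claim.

Let $X_j$ be the number of features in bin $j$. By Cauchy--Schwarz, $f^2\le K\sum_jX_j^2$. Two distinct features share a bin with probability at most $1/k$, so $E\sum_jX_j^2\le f+f(f-1)/k$. Dividing by $f^2$ gives (\ref{eqn_bins}).

\section{Proof of Theorem~\ref{thm_protocol}}\label{app_protocol}

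Let $\lambda$ list the types of all $N=f$ features. With $n_i=f_i$, the free slots correspond to the private features, so we may take $\eta\le m^2s\kappa/f$. Independent labels are distinct except with probability $f^2/D$. Hence the transcript under a random renaming is within $O(f^2/D)$ of $P(\lambda)$.

Condition on $K$. Since $E\bar c=\sum_if_i/N$ and $\bar c\ge1$,
\[
|\hat N-N|\le2\Big|\frac{\sum_if_i}{\bar c}-N\Big|\le2N|\bar c-E\bar c| .
\]
For $N\ge2$, sampling without replacement gives $\mathrm{Var}(\bar c)\le m^2(N-K)/(4K(N-1))$. For $N=1$ the variance is zero. Thus $E|\hat N-N|\le m\sqrt{2\psi}$, and Lemma~\ref{lem_resample} bounds the error by $O(m\eta\sqrt\psi)$.

By Lemma~\ref{lem_bins}, $E\sqrt\psi\le f/\sqrt k$. The average error is therefore $O(m^3\kappa s/\sqrt k)$. Removing the smoothing on both sides costs $O(m2^{-s})$.

\section{Proof of Lemma~\ref{lem_lower}}\label{app_lower}

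At a cost of $O(n^2/D)$, take the positions of the features to be independent. Give $n$ of the shared features the same positions in both datasets, and condition on these positions. Except with probability $O(1/n)$, at least $n/4$ of them lie in the first half of a bin. Suppose that these occupy $Y$ bins. On this event, the calculation of Appendix~\ref{app_bins} gives $E(1/Y)\le4/n+1/k$.

The second halves of these $Y$ bins form a fraction $q=Y/(2k)\le1/2$ of $\Omega$. A feature that lands there does not affect the hashed data. So the hashed data are a randomized function of three counts, namely the numbers of remaining features of each type that land elsewhere.

These counts are independent binomials with success probability $1-q$. Their numbers of trials are $(n,n,n)$ in one dataset and $(n+1,n-1,n-1)$ in the other. By unimodality, one extra trial changes a binomial distribution, in total variation, by at most its largest point mass, which is $O(1/\sqrt{nq})$. Finally, $E[1/(nq)]\lesssim k/n^2+1/n$, and Jensen's inequality gives the result.

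\section{Proof of Lemma~\ref{lem_order}}\label{app_order}

Fix the labels of the types in $\lambda$. Let $\omega$ be the transcript up to and including the last player of $a^+$. Let $Q_x$ and $Q$ be its distributions with and without $x$ planted in $a^+$. Let $M_x(\cdot\mid\omega)$ and $M(\cdot\mid\omega)$ be the distributions of the rest of the transcript with and without $x$ planted in $a^-$. Both parts have the form (\ref{eqn_product}). The difference to be bounded is
\[
E_x(Q_x-Q)M_x=(E_xQ_x-Q)M+E_x(Q_x-Q)(M_x-M).
\]
The first term is $O(\eta^+)$ by (\ref{eqn_first}).

Put $d(x,\omega)=\|M_x(\cdot\mid\omega)-M(\cdot\mid\omega)\|\le2$. By (\ref{eqn_hell}) and Cauchy--Schwarz, $E_xd^2\lesssim\eta^-$ for every $\omega$. Put $\delta=|\sqrt{Q_x}-\sqrt Q|$. Then $|Q_x-Q|\le\delta^2+2\delta\sqrt Q$, and $E_x\sum_\omega\delta^2\lesssim\eta^+$ by (\ref{eqn_hell}). The second term therefore has norm at most
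\[
2E_x\sum_\omega\delta^2+2\Big(E_x\sum_\omega\delta^2\Big)^{1/2}\Big(E_x\sum_\omega Q(\omega)d^2\Big)^{1/2}\lesssim\eta^++\sqrt{\eta^+\eta^-}.
\]

\section{Proof of Lemma~\ref{lem_disj}}\label{app_disj}

As in~\cite{BJKS}, publicly assign each coordinate to a random player. That player includes it with probability $1/2$, and the other omits it. Given the public randomness, these $\nu$ bits are independent, so their mutual informations with the transcript sum to at most $s$.

Fix a coordinate $t$, the shared string, and the owners of the other coordinates. Let $P_{\alpha\beta}$ be the distribution of the transcript when coordinate $t$ is set to $(\alpha,\beta)$. The information carried about a fair bit is at least a constant times the squared Hellinger distance between the two conditional distributions~\cite{BJKS}. Hence, averaging over $t$ and the other fixed choices,
\[
E\sum_\tau H(\tau)\lesssim\frac s\nu,\qquad\text{where } H=(\sqrt{P_{10}}-\sqrt{P_{00}})^2+(\sqrt{P_{01}}-\sqrt{P_{00}})^2 .
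\]
Let $\Delta=P_{11}-P_{10}-P_{01}+P_{00}$. If $P_{00}(\tau)=0$, then $\Delta\ge-H$. Otherwise write $P_{10}=(1+u)P_{00}$ and $P_{01}=(1+u')P_{00}$. The two inputs are independent, so $P_{11}P_{00}=P_{10}P_{01}$. Since $u,u'\ge-1$,
\[
\Delta=P_{00}uu'\ge-P_{00}\big(\phi(u)+\phi(u')\big)\ge-O(H).
\]
As $\sum_\tau\Delta=0$, we get $E\|\Delta\|\lesssim s/\nu$. Passing to the output and averaging maps $\Delta$ to $Q_1-Q_0$.

\section{Proof of Theorem~\ref{thm_stream}}\label{app_stream}

Ignore empty rows. We transform a legal random stream into an input that the decoder can generate. Each of the four steps has error $O(1/T)$, so the total is at most $\epsilon$ when $C$ is large.

Draw $\theta$ uniformly from $[0,1)$. Let $g_i$ be $f_i$ rounded up to the grid $\{(1+T^{-3})^{j+\theta}:j\in\mathbb Z\}$. Order the rows by decreasing $g_i$, breaking ties by index. Call row $i$ \emph{large} if $g_i>T^9$, and \emph{small} otherwise.

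A small row forms one block with $f_i$ slots. A large row forms two blocks, each with $\lceil(2/3+T^{-3})g_i\rceil$ slots. Each of its features independently goes into the first block only, the second only, or both, with equal probabilities. The unused slots receive fresh labels.

Each block is a player. In its turn, it feeds its labels to the algorithm in increasing order, as elements of its row, and writes the resulting memory state. There are at most $T$ players and $T$ bits. We use Section~\ref{sec_protocol} with $T$ in place of $s$. Smoothing then costs $O(T2^{-T})$, and $r$ free slots give $\eta\le T^3/r$.

By Chebyshev's inequality, except with probability $O(1/T)$, every block of a large row $i$ contains $2f_i/3\pm T\sqrt{f_i}$ features. Its number of fresh labels then lies between $g_i/(2T^3)$ and $3g_i/T^3$. Condition on block sizes with this property.

\paragraph{Step 1: Fresh labels behave like repetitions.}
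Given their sizes, the two blocks of a large row are a uniform pair of subsets that covers the row. Consider removing one fresh label from a block and increasing the size of its subset by one. Let $J$ be the set of features in the other block. After the change, the first block holds the features outside $J$ and a uniform $j$-subset of $J$, for some $j$. Before the change, it holds a uniform $(j-1)$-subset and one more fresh label. Throughout, $|J|$ is close to $2f_i/3$ and $j$ is close to $f_i/3$, so $\nu=\lfloor f_i/4\rfloor\le\min\{j,|J|-j\}$.

We reduce from disjointness. Alice will run this block, and Bob all the others. Publicly order $J$ at random, and identify its first $\nu$ features with the coordinates of $X$ and $Y$. Alice extends $X$ to a $j$-set $X'$ using the next $j$ features. Publicly draw two labels $y_e,y_e'$ for each $e\in J$. Bob labels $e$ by $y_e'$ if $e\in Y$, and by $y_e$ otherwise. Alice uses $y_e$ for $e\in X'$. All other labels and choices are public.

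If $X\cap Y=\emptyset$, this generates exactly the input after the change. If $|X\cap Y|=1$, it generates exactly the input before the change. The two players write three memory states, so by Lemma~\ref{lem_disj} the change costs $O(T/f_i)$.

Each of at most $T$ blocks needs $O(g_i/T^3)$ changes, for a total of $O(1/T)$. When no fresh labels remain, we have a legal stream for a renaming of the dataset, except with probability $f^2/D\le1/T$. The stream is independent of the algorithm's random string. Therefore the protocol with fresh labels answers acceptably with probability $1-\gamma-O(1/T)$.

From now on, fix the assignment of features to blocks. Types are sets of blocks.

\paragraph{Step 2: Separating rows of very different sizes.}
Let \emph{stratum} $i$ consist of the features whose last row in the order is $i$. It has at most $g_i$ features. From each of their types, delete the blocks of all rows $j$ with $g_j>T^{19}g_i$. These rows are large, and they speak before the retained ones. Deletions only create free slots.

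In Lemma~\ref{lem_order} we have $\eta^+\lesssim T^{-13}/g_i$. We also have $\eta^-\lesssim T^9/g_i$: this is trivial if row $i$ is small, and otherwise all retained rows are large and $\eta^-\lesssim T^6/g_i$. Each feature costs $O(T^{-2}/g_i)$, so the total is $O(1/T)$.

\paragraph{Step 3: Resampling the strata.}
Sample each feature of stratum $i$ independently with probability $p_i=\min\{1,T^{16}/g_i\}$. Suppose that $K$ of its $N$ features are sampled. Order them at random, let $\hat N$ be the integer nearest to $K/p_i$, and resample as in Lemma~\ref{lem_resample}. If $K=0$, delete the stratum; by (\ref{eqn_first}), the conclusions of that lemma then hold with $\rho=N=|\hat N-N|$.

If $p_i=1$, nothing changes. Otherwise all rows involved are large. The bounds $E[1/(K+1)]\le1/((N+1)p_i)$ and $\mathrm{Var}(K)\le Np_i$ give
\[
E\rho\lesssim\sqrt{N/p_i}\le g_iT^{-8}.
\]
A block of row $j$ is affected only by strata with $g_i\le g_j$. The changes in its occupied slots thus have expected total absolute value $O(g_jT^{-7})$. By Markov's inequality, except with probability $O(T^{-3})$, every block of every large row $j$ keeps $g_j/(4T^3)$ free slots throughout.

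Resample the strata one at a time, stopping if this condition fails. For stratum $i$ we have $\eta\lesssim T^6/g_i$, so it costs $O(T^{-2})$. The total is $O(1/T)$.

\paragraph{Step 4: Decoding.}
To generate the final input, it suffices to know the $g_i$, the sizes of the small rows, and the retained rows of each sampled feature. The decoder can draw the block assignments of the sampled features itself. We show that the hashed data provide this information.

Add an independent uniform number in $[0,1)$ to each position; the decoder does this for the positions it sees. Up to error $O(f^2/D)$, the features now have independent uniform positions in $[0,D)$. Each has a uniform bin and an independent \emph{offset}, its relative position within the bin, which is uniform in $[0,1)$.

Put $Q=T^{35}$. Except with probability $O(mQ^2/k)=O(1/T)$, in every row $j$ the features with offset below $2Q/f_j$ lie in distinct bins. Each of them is then first in its bin for that row, and is stored.

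If row $j$ has fewer than $Q$ nonempty bins, estimate $f_j$ by their number. Otherwise use $Q/z$, where $z$ is the $Q$-th smallest stored offset. The estimate is exact when $f_j<Q$, and in particular for small rows. When $f_j\ge Q$, Chebyshev's inequality shows that its relative error is at most $2T^{-6}$, except with probability $O(T^{12}/Q)$. A grid point lies this close to $f_j$ with probability $O(T^{-3})$ over $\theta$. So the decoder finds every $g_j$, except with probability $O(1/T)$.

For the sample in Step 3, take the features of stratum $i$ with offset below $p_i$. If $g_j\le T^{19}g_i$, then $p_i\le Q/f_j$. Hence the decoder sees every feature of row $i$ with offset below $p_i$, and knows whether it belongs to each such row $j$. These rows include all rows after $i$ in the order, so the decoder also knows whether the feature is in stratum $i$. This is all the required information.

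\section{Proof of Theorem~\ref{thm_merge}}\label{app_merge}

Define $\mathrm{cl}(A)=\{x:\Phi(A\cup\{x\})=\Phi(A)\}$. By mergeability, $A\subseteq A'$ implies $\mathrm{cl}(A)\subseteq\mathrm{cl}(A')$. Consequently $A'\subseteq\mathrm{cl}(A)$ implies $\Phi(A\cup A')=\Phi(A)$.

Call $x\in A$ \emph{essential} if $x\notin\mathrm{cl}(A\setminus\{x\})$. Distinct sets $I,I'$ of essential elements have distinct sketches. Indeed, if $x\in I\setminus I'$, merging them with $A\setminus\{x\}$ gives $\Phi(A)$ and $\Phi(A\setminus\{x\})$. Hence $A$ has at most $s$ essential elements.

Let $q_t(x)$ be the probability that $x$ lies outside the closure of $t$ independent uniform elements. By exchangeability of $t+1$ draws,
\[
E_xq_t(x)\le s/(t+1).
\]
The sets $W_t=\{x:q_t(x)>1/2\}$ decrease with $t$. Rank $\Omega$ so that all of them are initial segments, and let $\pi(x)$ be the rank of $\sigma(x)$. This permutation is uniform.

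Choose an integer $\ell=O(\log(2s/\epsilon))$ with $\ell\ge1$ and $8s\ell2^{-\ell}\le\epsilon/2$. Let $n=|S|\ge1$, $t=\lfloor n/\ell\rfloor$ and $A=\sigma(S)$. Then $|W_t|/D\le2s/(t+1)\le2s\ell/n$. Put $W=W_t$ if $|W_t|\le D/2$, and $W=\Omega$ otherwise. In both cases $E|A\cap W|\le4s\ell$.

Given $n$ and $A\cap W$, the decoder draws $\tilde A$ from the conditional distribution of $A$ and outputs $\Phi(\tilde A)$. This is correct if $W=\Omega$. Otherwise, note that the uniform $n$-set $A$ can be coupled to contain $\ell$ independent batches of $t$ draws. So for $x\notin W$,
\[
\Pr(x\notin\mathrm{cl}(A))\le q_t(x)^\ell\le2^{1-\ell}q_t(x).
\]
Given $A$, each $x\notin W$ belongs to $\tilde A$ with probability at most $2n/D$. Therefore
\[
\Pr\big(\tilde A\not\subseteq\mathrm{cl}(A)\big)\le2n\cdot2^{1-\ell}\frac{s}{t+1}\le4s\ell2^{-\ell}.
\]
The pair $(A,\tilde A)$ is exchangeable. Thus $\Phi(A)=\Phi(A\cup\tilde A)=\Phi(\tilde A)$ with probability at least $1-\epsilon/2$.

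It remains to recover $A\cap W$. Let $k'=24s\ell$. A union bound over $k'$-subsets gives
\[
\Pr(|A\cap W|\ge k')\le(4es\ell/k')^{k'}\le2^{-k'}\le\epsilon/2 .
\]
Since $W$ is an initial segment, the first $k'$ elements suffice.

For the hashed data, send rank $j$ to position $\lfloor j/k\rfloor$ of bin $j\bmod k$. Two distinct uniform elements of $W$ share a bin with probability at most $1/k$. So the elements of $A\cap W$ lie in distinct bins, except with probability $(4s\ell)^2/(2k)\le\epsilon/2$. Each is then first in its bin, and is stored.

\end{document}
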